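\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}

\title{Finite-Dimensional Autonomous Equations for the Long-Time Dynamics of Large Noisy Dissipative Networks with Adaptive Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
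\maketitle

\begin{abstract}
When the edges of a large network adapt to the activity at both of their ends, the McKean--Vlasov limit depends on the whole past of each node. We prove that the macroscopic dynamics nevertheless becomes autonomous and finite-dimensional. Our neurons are dissipative, have non-degenerate additive noise, and interact through bounded currents on a dense or moderately sparse digraph. The edges are dissipative, and either have non-degenerate additive noise or are contracting. The coupling strength and the timescale of adaptation are arbitrary. We show that finitely many population averages of single-neuron histories satisfy an autonomous ODE with a H\"older vector field, up to an error which, in the large network limit, decays exponentially in time. They determine the joint distribution of neurons and edges to the same accuracy. The long-time limits of the network form a compact set of finite fractal dimension, on which the ODE is exact. We also obtain a spectral criterion for the stability of stationary states.
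\end{abstract}

\section{Introduction}

The classical McKean--Vlasov equation owes much of its usefulness to being autonomous: the present population density determines its future \cite{Sznitman}. This property is at risk once the edges of the network have dynamics of their own. Such systems are known as adaptive or co-evolutionary networks \cite{Berner}, and the standard example is a network of neurons whose synapses learn. A Hebbian synapse responds to both of the neurons that it joins, so its state is a record of their joint past.

There is now a substantial theory of the large $n$ limit of these networks on bounded time intervals \cite{GKX,Throm,Zhou,Ayi,CP}. The work closest to our setting is that of Fournier and Zhou \cite{FZ}, who treat nonlinear noisy edges driven by both endpoints. In their limit, the drift of a typical node is a functional of its whole path and of the law of that path. Simpler descriptions have been obtained by approximate moment or pair closures \cite{Demirel,Burger}, or by assuming fast adaptation \cite{KM}. Convergence to equilibrium for a class of mean-field equations with memory is studied in \cite{LeMeur}.

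Our starting point is the paper of Avitabile and MacLaurin \cite{AM}. They stress that memory obstructs the study of fixed points, stability and bifurcations, and they ask for general conditions under which stochastic adaptive edges lead to an autonomous limit. They find one such condition: if each edge is driven by its presynaptic neuron alone, then the joint density of an edge and that neuron solves a closed Fokker--Planck equation. This covers transmission delays, which they model by chains of linear filters. It excludes Hebbian learning.

In this paper we show that, for noisy dissipative networks, autonomy is recovered after an exponentially decaying transient even if the edges depend on both endpoints. Moreover the autonomous equation is an \emph{ordinary} differential equation. We require non-degenerate additive noise on the neurons, bounded synaptic currents, time-independent coefficients, and edges that are either non-degenerately noisy or contracting (Section \ref{sec:model}). We make no assumption of weak coupling, gradient structure or separation of timescales, so the network need not approach an equilibrium. Our result complements that of \cite{AM}, whose equation is explicit and exact from time zero, and who allow multiplicative noise and time-dependent forcing.

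The proof separates two kinds of memory. An individual neuron or synapse in a prescribed environment forgets its past exponentially fast, however strong the coupling is. Any lasting memory must therefore pass through the feedback from the population. We prove that this feedback is small outside finitely many directions, which correspond to the inputs that the network would deliver to finitely many `probe' neurons with fixed histories.

Several of our tools are borrowed. The forgetting estimate adapts the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{HMS}; see \cite{BM} for the use of Girsanov's Theorem in equations with memory. The passage from a squeezing inequality to a finite-dimensional description comes from the theory of delay equations and dissipative PDEs \cite{MP,Mane,EFNT,HK}, surveyed in \cite{Zelik}. It is known that certain memoryless mean-field equations have finite-dimensional long-time dynamics \cite{Vukadinovic}, and our stability criterion is an analogue of that of Cormier \cite{Cormier} for Markovian McKean--Vlasov equations. Our contribution is to establish the squeezing inequality for the path-dependent limit of an adaptive network, and to transfer it to the network uniformly in time. We know of no earlier finite-dimensional reduction for a general class of networks with two-sided adaptation.

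Section \ref{sec:model} contains the model and Section \ref{sec:results} the theorems. Section \ref{sec:app} treats a ring model with delays and learning, and shows that the assumptions on the noise cannot simply be dropped. Section \ref{sec:outline} reduces the closure theorems to six lemmas. These are proved in Section \ref{sec:details}, together with the stability criterion.

\subsection{Notation}

Write $\mathbb N_n=\{1,\dots,n\}$, and let $(\cE,d_\cE)$ be a compact metric space. The spaces of \emph{paths} and of \emph{histories} are
\[
\cX=\cE\times\mathcal C(\R,\R^c),\qquad \cH=\cE\times\mathcal C((-\infty,0],\R^c),
\]
with the metric $d_\cE(x,x')+\sum_{i\ge1}2^{-i}\big(1\wedge\sup_{|s|\le i}|u_s-u'_s|\big)$. The value of a history $\omega$ at time $s\le0$ is written $\omega(s)$. A path $\xi=(x,u)$ has history $\xi_t=(x,(u_{t+s})_{s\le0})$ at time $t$. For $\nu\in\cP(\cX)$, we write $\nu_t$ for the law of $\xi_t$, and $S_t\nu$ for the law of $(x,u_{t+\cdot})$. We fix a metric $d_W$ for weak convergence on $\cP(\cX)$. The letter $C$ denotes a constant that may change from line to line.

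\section{Model Outline}\label{sec:model}

Neuron $j\in\mathbb N_n$ has a position $x^j_n\in\cE$, and the edge $k\mapsto j$ has a deterministic strength $J^{jk}_n\in\R$.

\begin{hypothesis}\label{hyp:graph}
The measures $n^{-1}\sum_j\delta_{x^j_n}$ converge weakly to some $\mu_\cE\in\cP(\cE)$. Furthermore
\[
\sup_n\max_j\frac1n\sum_k\big(|J^{jk}_n|+|J^{kj}_n|\big)<\infty,\qquad \max_{j,k}|J^{jk}_n|=o(n),
\]
and there is a continuous $\cK:\cE\times\cE\to\R$ such that
\begin{equation}\label{eq:cut}
\lim_{n\to\infty}\ \sup_{v,w\in[-1,1]^n}\frac1{n^2}\Big|\sum_{j,k}\big(J^{jk}_n-\cK(x^j_n,x^k_n)\big)v_jw_k\Big|=0 .
\end{equation}
\end{hypothesis}

\begin{remark}\label{rem:graph}
Take $J^{jk}_n=\varphi_n^{-1}K^{jk}_n$, where the $K^{jk}_n\in\{-1,0,1\}$ are independent, have mean $\varphi_n\cK(x^j_n,x^k_n)$, and are nonzero with probability $O(\varphi_n)$. If $n\varphi_n/\log n\to\infty$, then the conditions on $J_n$ hold almost surely. This follows from Bernstein's Inequality and a union bound over rows, columns and the $4^n$ pairs of sign vectors.
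\end{remark}

The state of neuron $j$ is $u^j_t\in\R^c$, and the state of the edge $k\mapsto j$ is $z^{jk}_t\in\R^d$. We collect the variables at the two ends of this edge in $p^{jk}_t=(x^j_n,u^j_t,x^k_n,u^k_t)$. The dynamics is
\begin{align}
du^j_t&=\Big(f(x^j_n,u^j_t)+\frac1n\sum_{k\in\mathbb N_n}J^{jk}_nF(p^{jk}_t,z^{jk}_t)\Big)dt+\sigma\,dW^j_t,\label{eq:node}\\
dz^{jk}_t&=G(p^{jk}_t,z^{jk}_t)\,dt+\gamma\,dW^{jk}_t.\label{eq:edge}
\end{align}
Here $\sigma,\gamma$ are constant square matrices, and the $W^j,W^{jk}$ are independent $(\mathcal F_t)$-Brownian Motions.

\begin{hypothesis}\label{hyp:coeff}
The function $F$ is bounded and Lipschitz. For every $R$, the function $f$ is Lipschitz on $\{|u|\le R\}$, and $G$ is bounded and Lipschitz on $\{(p,z):|z|\le R\}$. There are constants $C_0,c_0>0$ such that
\[
\langle u,f(x,u)\rangle\le C_0-c_0|u|^2,\qquad \langle z,G(p,z)\rangle\le C_0-c_0|z|^2 .
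\]
The matrix $\sigma$ is invertible, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\gamma$ is invertible;
\item[(b)] $\langle z-z',G(p,z)-G(p,z')\rangle\le-c_0|z-z'|^2$ for all $p,z,z'$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hyp:init}
The initial conditions are $\mathcal F_0$-measurable, and $\sup_{n,j,k}\E\big[|u^j_0|^2+|z^{jk}_0|^2\big]<\infty$.
\end{hypothesis}

The initial conditions need not be independent, and their distribution need not converge. The three hypotheses are assumed in all of our theorems and lemmas. They imply that \eqref{eq:node}--\eqref{eq:edge} has a unique global strong solution. Put $u^j_t=u^j_0$ for $t<0$ and $\xi^j=(x^j_n,u^j)$. The empirical measures of the neuronal paths, and of the edges together with their endpoints, are
\[
\hat\mu^n=\frac1n\sum_j\delta_{\xi^j}\in\cP(\cX),\qquad \hat\Gamma^n_t=\frac1{n^2}\sum_{j,k}\delta_{(p^{jk}_t,z^{jk}_t)} .
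\]

\section{Main Results}\label{sec:results}

We begin by defining the limiting equation, which is a version with infinite past of the one in \cite{FZ}. Given histories $\omega,\omega'$ with positions $x,x'$, consider an edge with these prescribed endpoints:
\begin{equation}\label{eq:frozen}
dZ_s=G(p_s,Z_s)\,ds+\gamma\,dW_s,\qquad p_s=(x,\omega(s),x',\omega'(s)),\quad s\le0 .
\end{equation}
For a bounded Lipschitz function $g$, Lemma \ref{lem:kernel} shows that we may define
\[
\Psi_g(\omega,\omega')=\lim_{T\to\infty}\E\big[g(p_0,Z_0)\,\big|\,Z_{-T}=0\big].
\]
Put $\Phi(\omega,\omega')=\cK(x,x')\Psi_F(\omega,\omega')$. The input that a population with law $\nu\in\cP(\cX)$ delivers at time $t$ to a neuron with history $\omega$ is
\[
b^\nu_t(\omega)=\int_\cH\Phi(\omega,\omega')\,\nu_t(d\omega').
\]
We say that $\mu\in\cP(\cX)$ is \emph{driven by} $b:\R\times\cH\to\R^c$ if $x$ has law $\mu_\cE$, $\sup_t\E^\mu|u_t|^2<\infty$, and
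\begin{equation}\label{eq:driven}
du_t=\big(f(x,u_t)+b_t(\xi_t)\big)dt+\sigma\,dW_t,\qquad t\in\R,
\end{equation}
for a Brownian Motion $W$ whose increments after any time $t$ are independent of $\xi_t$. Define
\[
\cA=\{\mu\in\cP(\cX):\mu\text{ is driven by }b^\mu\},\qquad
\rho(\nu,\nu')=\sup_{s\le0}e^{as}\|b^\nu_s-b^{\nu'}_s\|_\infty .
\]
The constant $a>0$ depends only on the coefficients and is fixed in Section \ref{sec:outline}. Our first theorem identifies $\cA$ as the set of all long-time limits of the network.

\begin{theorem}\label{thm:attractor}
\textup{(i)} The set $\cA$ is nonempty, compact and invariant under $(S_t)_{t\in\R}$. On $\cA$, the function $\rho$ is a metric for weak convergence and each $S_t$ is Lipschitz. The box-counting dimension of $(\cA,\rho)$ is finite.

\textup{(ii)} As $n,t\to\infty$, at any relative speed, $d_W(S_t\hat\mu^n,\cA)\to0$ in probability. Conversely, for every $\mu\in\cA$ there are initial conditions satisfying Hypothesis \ref{hyp:init}, and times $t_n\to\infty$, such that $S_{t_n}\hat\mu^n\to\mu$ in probability.
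\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $\theta\in(1/2,1)$. There exist $D\in\mathbb N$, $\alpha>0$, a bounded continuous function $\phi:\cH\to\R^D$ and a $\theta$-H\"older vector field $V$ on $\R^D$, none of which depends on the initial conditions, such that the order parameters
\[
y^n(t)=\frac1n\sum_{j\in\mathbb N_n}\phi(\xi^j_t)
\]
are continuously differentiable and have the following properties.

\textup{(i)} For all $T\ge0$,
\begin{equation}\label{eq:main1}
\limsup_{n\to\infty}\ \sup_{t\ge T}\ \E\Big|\frac{d}{dt}y^n(t)-V(y^n(t))\Big|\le Ce^{-\alpha T}.
\end{equation}

\textup{(ii)} For each bounded Lipschitz $g$ there is a $\theta$-H\"older function $H_g$ on $\R^D$, independent of the initial conditions, such that for all $T\ge0$,
\begin{equation}\label{eq:main2}
\limsup_{n\to\infty}\ \sup_{t\ge T}\ \E\big|\hat\Gamma^n_t(g)-H_g(y^n(t))\big|\le C_ge^{-\alpha T}.
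\end{equation}

\textup{(iii)} The map $Y(\mu)=\mu_0(\phi)$ is a homeomorphism of $\cA$ onto $Y(\cA)\subset\R^D$, with $\theta$-H\"older inverse. The solutions of $\dot y=V(y)$ with values in $Y(\cA)$ are exactly the curves $t\mapsto Y(S_t\mu)$, $\mu\in\cA$. In particular, exactly one such solution passes through each point of $Y(\cA)$.
\end{theorem}

One can also have a Lipschitz vector field, at the price of an error $\epsilon$. This takes $O(\log(1/\epsilon))$ variables and a transient of length $O(\log(1/\epsilon))$.

\begin{theorem}\label{thm:lip}
There exist $q\in\mathbb N$, $\alpha>0$ and a bounded continuous $\psi:\cH\to\R^q$ with the following property. For $l\ge1$, give $\R^{ql}$ the maximum norm and put
\[
y^n_l(t)=\Big(\frac{e^{-ak}}n\sum_j\psi(\xi^j_{t-k})\Big)_{0\le k<l}.
\]
There are functions $V_l$ and $H_{g,l}$, independent of the initial conditions and Lipschitz uniformly in $l$, such that \eqref{eq:main1} and \eqref{eq:main2} hold for $y^n_l,V_l,H_{g,l}$ with $e^{-\alpha T}+e^{-al}$ in place of $e^{-\alpha T}$. The constants do not depend on $l$.
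\end{theorem}

\begin{remark}
The construction of $V$ is not explicit, and it gives no practical bound on $D$. We do not claim that $V$ is Lipschitz, or that $Y(\cA)$ attracts the other solutions of the ODE; compare \cite{PRS}. We also obtain no rate of convergence in $n$.
\end{remark}

Stability can be studied without knowing $V$. Let $\mu^*\in\cA$ be \emph{stationary}, meaning that $S_t\mu^*=\mu^*$ for all $t$. We call $\zeta\in\mathbb C$, with $\re\zeta\ge0$, a \emph{characteristic root} of $\mu^*$ if there is a nonzero bounded continuous $h:\cH\to\mathbb C^c$ such that
\begin{equation}\label{eq:char}
h(\omega)=\lim_{T\to\infty}\E^{\mu^*}\Big[\Phi(\omega,\xi_0)\int_{-T}^0e^{\zeta s}\,\sigma^{-1}h(\xi_s)\cdot dW_s\Big]\qquad\text{for all }\omega\in\cH .
\end{equation}

\begin{theorem}\label{thm:stab}
There is at least one stationary $\mu^*\in\cA$. Each stationary $\mu^*$ has finitely many characteristic roots in $\{\re\zeta\ge0\}$. If it has none, then it is asymptotically stable for the flow $(S_t)$ on $\cA$. If it has one with $\re\zeta>0$, then it is unstable: some $\mu\in\cA\setminus\{\mu^*\}$ satisfies $S_t\mu\to\mu^*$ as $t\to-\infty$.
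\end{theorem}

\section{Application}\label{sec:app}

\subsection{A Ring Model with Delays and Learning}

We add Hebbian learning to a variant of the model of the visual cortex in \cite{AM}. Let $\cE=\mathbb T^1\times\{E,I\}$, and sample the connections as in Remark \ref{rem:graph}, with signs given by the presynaptic type. Let $\mathsf s$ be a bounded Lipschitz firing rate, and let $\tau_u,\tau_z$ be positive Lipschitz functions of the positions. Each edge carries a delay chain $z^1,\dots,z^N$ and a bistable efficacy $w$. Writing $z^0=\mathsf s(u^k)$,
\begin{align*}
dz^r&=\frac{N}{\tau_z(x^j_n,x^k_n)}(z^{r-1}-z^r)\,dt+\sigma_0\,dW^{jk,r},\qquad 1\le r\le N,\\
dw&=\big(w-w^3+\varrho\,\mathsf s(u^j)\tanh z^N\big)dt+\sigma_0\,dW^{jk,0}.
\end{align*}
For the neurons, take $f=-u/\tau_u(x^j_n)$, $F=\mathsf s(w)\tanh(z^N)/\tau_u(x^j_n)$ and $\sigma=\sigma_0$. Unlike in \cite{AM}, the chain is fed by the firing rate rather than by $u^k$, because Hypothesis \ref{hyp:coeff} requires bounds that are uniform in the endpoints.

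The chain is dissipative because $z^0$ is bounded and the quadratic form
\[
\sum_{r=1}^N(z^r)^2-\sum_{r=2}^Nz^rz^{r-1}=\frac12\Big((z^1)^2+(z^N)^2+\sum_{r=2}^N(z^r-z^{r-1})^2\Big)
\]
is positive definite. Hence Hypothesis \ref{hyp:coeff} holds with alternative (a). All four theorems apply for every $\sigma_0>0$, every learning strength $\varrho$ and every chain length $N$.

\subsection{The Role of the Noise}

Suppose that we drop both (a) and (b). Take $\cE=[0,1]$, $x^j_n=j/n$, $J^{jk}_n=1$, $f=-u$, $\sigma=1$, $F=\tanh z/\tanh1$, $G=z-z^3$ and $\gamma=0$. Given a continuous profile $v:[0,1]\to[-1,1]$, start $\lfloor n(1+v(x^j_n))/2\rfloor$ of the edges into neuron $j$ at $1$, and the rest at $-1$. The edges never move. The long-time limit $\mu^v$ is therefore a stationary Ornstein--Uhlenbeck law with mean $v(x)$ at position $x$. The map $v\mapsto\mu^v$ is continuous and injective. By the Borsuk--Ulam Theorem, no continuous map into any $\R^D$ separates all of these limits.

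The same conclusion holds if we allow $\sigma=0$. Take $F=0$ and $f=u-u^3$, and start the neurons at $\pm1$ with local mean $v(x)$.

\section{Proof Outline}\label{sec:outline}

For two histories with the same position, let $\ell(\omega,\omega')$ be the largest $T$ such that they agree on $[-T,0]$, with $\ell=0$ if there is no such $T$. Given $\kappa>0$, we measure the memory of a measurable function $g$ on $\cH$ by
\[
\|g\|_*=\|g\|_\infty+\sup e^{\kappa\ell(\omega,\omega')}|g(\omega)-g(\omega')|,
\]
where the supremum is over distinct histories with the same position. This norm is finite for every bounded function of the position and a bounded time window.

Given $M>0$, let $\cB$ be the set of measurable $b:\R\times\cH\to\R^c$ that are continuous in $\omega$ and satisfy $\sup_t\|b_t\|_*\le M$. For $b\in\cB$, Girsanov's Theorem gives a unique weak solution of \eqref{eq:driven} from any history at any time $s$. The history process is Markov, and we write $P^b_{s,t}g(\omega)=\E[g(\xi_t)\mid\xi_s=\omega]$.

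\begin{lemma}\label{lem:forget}
For any $\kappa,M>0$ there are $C>0$ and $\lambda\in(0,\kappa]$ such that the following holds. For all $b\in\cB$ and $s\le t$, we have $\|P^b_{s,t}g\|_*\le C\|g\|_*$. For $\omega,\omega'$ with the same position,
\[
|P^b_{s,t}g(\omega)-P^b_{s,t}g(\omega')|\le C\|g\|_*e^{-\lambda(t-s)}\big(1+|\omega(0)|+|\omega'(0)|\big).
\]
\end{lemma}

\begin{lemma}\label{lem:kernel}
There is a $\kappa>0$ such that, for every bounded Lipschitz $g$, the limit $\Psi_g$ exists and
\begin{equation}\label{eq:edgeforget}
\big|\E[g(p_0,Z_0)\mid Z_{-T}=z]-\Psi_g(\omega,\omega')\big|\le C_ge^{-\kappa T}(1+|z|).
\end{equation}
The function $\Psi_g$ is uniformly continuous, and $\|\Psi_g(\omega,\cdot)\|_*+\|\Psi_g(\cdot,\omega)\|_*\le C_g$. If $\nu^i\to\nu$ weakly, then $b^{\nu^i}\to b^\nu$ uniformly on $[-T,T]\times\cH$ for each $T$.
\end{lemma}

We now fix this $\kappa$, and a bound $M_0$ for $\|\Phi(\omega,\cdot)\|_*$ and $\|\Phi(\cdot,\omega)\|_*$. We put $M=M_0+1$, so that $b^\nu\in\cB$ for every $\nu\in\cP(\cX)$. We then take $\lambda$ from Lemma \ref{lem:forget} and put $a=\lambda/4$.

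\begin{lemma}\label{lem:response}
Each $b\in\cB$ drives exactly one law $Q[b]$, and these laws form a tight family. Put $|g|_2=\sup_{b\in\cB}Q[b]_0(|g|^2)^{1/2}$. Then for all $b,b'\in\cB$,
\begin{equation}\label{eq:response}
\big|Q[b']_t(g)-Q[b]_t(g)\big|^2\le C\,\|g\|_*\,|g|_2\int_{-\infty}^te^{-3a(t-s)}\|b'_s-b_s\|_\infty^2\,ds .
\end{equation}
\end{lemma}

The factor $|g|_2$ is essential. The functions $\Phi(\omega,\cdot)$ need not form a precompact family for the supremum norm, but they do for $|\cdot|_2$.

By Lemmas \ref{lem:kernel} and \ref{lem:response}, $\rho$ is a bounded, weakly continuous pseudometric on $\cP(\cX)$. Also, $\nu\mapsto Q[b^\nu]$ is weakly continuous, is $\rho$-Lipschitz, and commutes with time shifts. We measure the failure of $\nu$ to solve the limiting equation by the \emph{defect}
\[
\Delta(\nu)=\rho\big(\nu,Q[b^\nu]\big).
\]
It is bounded and continuous, and it vanishes on $\cA$. Directly from the definitions,
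\begin{equation}\label{eq:back}
\rho(S_{-t}\nu,S_{-t}\nu')\le e^{at}\rho(\nu,\nu'),\qquad \Delta(S_{-t}\nu)\le e^{at}\Delta(\nu),\qquad t\ge0 .
\end{equation}
For a pair $\nu,\nu'$ we write $\bar\Delta=\Delta(\nu)+\Delta(\nu')$. The next lemma contains the squeezing inequality.

\begin{lemma}\label{lem:squeeze}
There is a bounded continuous $\psi:\cH\to\R^q$ such that $m(\nu)=\nu_0(\psi)$ has the following properties. The curve $t\mapsto m(S_t\nu)$ has a continuous derivative $\dot m(S_t\nu)$, and both $m$ and $\dot m$ are bounded and $\rho$-Lipschitz. There is a constant $C_2$ such that for all $\nu,\nu'\in\cP(\cX)$,
\begin{align}
\rho(\nu,\nu')&\le C_2\big(\rho(S_{-1}\nu,S_{-1}\nu')+\bar\Delta\big),\label{eq:forward}\\
\rho(\nu,\nu')&\le\max\big\{e^{-a}\rho(S_{-1}\nu,S_{-1}\nu'),\ 2|m(\nu)-m(\nu')|+C_2\bar\Delta\big\}.\label{eq:squeeze}
\end{align}
\end{lemma}

Iterating \eqref{eq:squeeze}, and using \eqref{eq:back} and the boundedness of $\rho$, we find that
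\begin{equation}\label{eq:determine}
\rho(\nu,\nu')\le2\sup_{k\ge0}e^{-ak}\big|m(S_{-k}\nu)-m(S_{-k}\nu')\big|+C_2\bar\Delta .
\end{equation}
The past values of $m$ can then be compressed into finitely many numbers.

\begin{lemma}\label{lem:embed}
There is a $d_0<\infty$ such that, for $0<r\le1$, the set $\{\Delta\le r/(4C_2)\}$ can be covered by $Cr^{-d_0}$ sets of $\rho$-diameter at most $r$. If $\theta\in(0,1)$ and $D>2d_0/(1-\theta)$, there are uniformly bounded $D\times q$ matrices $L_k$ such that
\[
Y(\nu)=\sum_{k\ge0}(k+1)^{-2}e^{-ak}L_k\,m(S_{-k}\nu)
\]
satisfies, for all $\nu,\nu'\in\cP(\cX)$,
\begin{equation}\label{eq:holder}
\rho(\nu,\nu')\le C\big(|Y(\nu)-Y(\nu')|+\bar\Delta\big)^\theta .
\end{equation}
\end{lemma}

The last lemma says that the network has a small defect. Define
\[
\Gamma_g(\nu)=\iint\Psi_g\,dQ[b^\nu]_0\,dQ[b^\nu]_0 .
\]
This is bounded, and it is $\rho$-Lipschitz by \eqref{eq:response}.

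\begin{lemma}\label{lem:network}
There is an $\alpha_0>0$ such that for every bounded Lipschitz $g$ and every $T\ge0$,
\[
\limsup_{n\to\infty}\ \sup_{t\ge T}\ \E\Big[\Delta(S_t\hat\mu^n)+\big|\hat\Gamma^n_t(g)-\Gamma_g(S_t\hat\mu^n)\big|\Big]\le C_ge^{-\alpha_0T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:attractor}(i)]
The set $\cA$ consists of the fixed points of $\nu\mapsto Q[b^\nu]$. It is therefore closed, tight and shift invariant. By \eqref{eq:back} and \eqref{eq:forward},
\begin{equation}\label{eq:flow}
\rho(S_t\mu,S_t\mu')\le Ce^{C|t|}\rho(\mu,\mu'),\qquad \mu,\mu'\in\cA,\ t\in\R .
\end{equation}
So $\rho(\mu,\mu')=0$ implies that $b^\mu=b^{\mu'}$ at all times, and hence that $\mu=\mu'$. A continuous metric on a compact space induces its topology. The dimension is at most $d_0$ by Lemma \ref{lem:embed}. Part (ii) is proved in Section \ref{sub:network}, and it implies that $\cA$ is nonempty.
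\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\phi(\xi_0)=\sum_k(k+1)^{-2}e^{-ak}L_k\psi(\xi_{-k})$. Then $Y(\nu)=\nu_0(\phi)$ and $y^n(t)=Y(S_t\hat\mu^n)$. The derivative of $Y(S_t\nu)$ is $\dot Y(S_t\nu)$, where $\dot Y$ is defined like $Y$ with $\dot m$ in place of $m$. By \eqref{eq:back}, $Y$ and $\dot Y$ are $\rho$-Lipschitz.

Let $\Lambda$ be any bounded $\rho$-Lipschitz real function on $\cP(\cX)$. By \eqref{eq:holder} there is an $L$ such that
\[
|\Lambda(\nu)-\Lambda(\nu')|\le L\big(|Y(\nu)-Y(\nu')|^\theta+\Delta(\nu)^\theta+\Delta(\nu')^\theta\big).
\]
Define, by a variant of McShane's extension formula,
\begin{equation}\label{eq:mcshane}
H(y)=\inf_{\nu'}\big\{\Lambda(\nu')+L|y-Y(\nu')|^\theta+L\Delta(\nu')^\theta\big\}.
\end{equation}
Then $H$ is $\theta$-H\"older, and $|H(Y(\nu))-\Lambda(\nu)|\le L\Delta(\nu)^\theta$ for all $\nu$. Indeed the upper bound on $H$ follows by taking $\nu'=\nu$, and the lower bound follows from the preceding inequality. Applying this to the components of $\dot Y$ defines $V$, and applying it to $\Gamma_g$ defines $H_g$. Parts (i) and (ii) now follow from Lemma \ref{lem:network} and Jensen's Inequality, with $\alpha=\theta\alpha_0$.

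On $\cA$ the defect vanishes. So $Y$ has a $\theta$-H\"older inverse there, and each curve $Y(S_t\mu)$ solves $\dot y=V(y)$. Conversely, let $y(t)=Y(\mu^t)$ be a solution, with $\mu^t\in\cA$. The curves $s\mapsto y(t+s)$ and $s\mapsto Y(S_s\mu^t)$ solve the same initial value problem. Their largest distance $\epsilon$ over $0\le s\le r$ therefore satisfies $\epsilon\le Cr\epsilon^\theta$, so that $\epsilon\le Cr^{1/(1-\theta)}$. Hence
\[
\rho(\mu^{t+r},S_r\mu^t)\le Cr^{\theta/(1-\theta)}.
\]
We conclude as in the standard error estimate for Lipschitz semigroups \cite{Bressan}. By \eqref{eq:flow}, the curve $t\mapsto S_{-t}\mu^t$ is locally H\"older with exponent $\theta/(1-\theta)>1$. It is therefore constant, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Put $Y_l(\nu)=(e^{-ak}m(S_{-k}\nu))_{0\le k<l}$. By \eqref{eq:determine},
\[
\rho(\nu,\nu')\le C\big(|Y_l(\nu)-Y_l(\nu')|+e^{-al}+\bar\Delta\big),
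\]
with $C$ independent of $l$. Formula \eqref{eq:mcshane}, with $\theta=1$ and $Y_l$ in place of $Y$, gives an $L$-Lipschitz function $H$ such that $|H(Y_l(\nu))-\Lambda(\nu)|\le L(e^{-al}+\Delta(\nu))$. We apply this to $\Gamma_g$ and to the components of $e^{-ak}\dot m\circ S_{-k}$. By \eqref{eq:back} the latter are $\rho$-Lipschitz uniformly in $k$. Lemma \ref{lem:network} completes the proof.
\end{proof}

\section{Proof Details}\label{sec:details}

We use two standard facts repeatedly. First, suppose that $du=(f+I_t)dt+\sigma dW$, where $I$ is bounded and adapted. Ito's Lemma and dissipativity give a constant $K$, depending on the bound for $I$, such that
\begin{equation}\label{eq:moment}
\E|u_t|^2\le e^{-c_0(t-s)}\E|u_s|^2+K,\qquad
\PP\Big(\sup_{[s,t]}|u|\ge R\Big)\le\frac{\E|u_s|^2+C(t-s)}{R^2}.
\end{equation}
Since $f$ is bounded on balls, a family of such processes with uniformly bounded inputs and second moments is tight. The edges also satisfy \eqref{eq:moment}, uniformly in their endpoints.

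Second, let $\PP,\PP'$ be the laws of two such equations with the same starting point. Suppose that along every path the drifts differ by at most a deterministic $\beta_r$ at time $r$, and put $B^2=\int\beta_r^2dr$. The Girsanov density $\cZ=d\PP'/d\PP$ satisfies $\E\cZ^2\le e^{CB^2}$ and $\E\cZ^{-1}\le e^{CB^2}$. Using also the inequalities of Pinsker and Cauchy--Schwarz, for any event $E$,
\begin{equation}\label{eq:girsanov}
\E(\cZ-1)^2\le e^{CB^2}-1,\qquad d_{TV}(\PP,\PP')\le CB,\qquad \PP(E)^2\le e^{CB^2}\PP'(E).
\end{equation}

\subsection{Loss of Memory in Single Neurons and Edges}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Write $\ell=\ell(\omega,\omega')$. If $\ell>0$, then along a common continuation the two drifts differ at time $r$ by at most $Me^{-\kappa(\ell+r-s)}$. By \eqref{eq:girsanov}, the laws of the continuations on $[s,t]$ are within $C_1e^{-\kappa\ell}$ in total variation, uniformly in $t$. We take $C_1\ge1$, so that this also holds when $\ell=0$. It follows that $\|P^b_{s,t}g\|_*\le C\|g\|_*$.

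Define
\[
\mathfrak d=\min\{1,4C_1e^{-\kappa\ell}\},\qquad U=|\omega(0)|^2+|\omega'(0)|^2 .
\]
Choose $T_0\ge1$ such that $e^{-c_0T_0}\le1/4$ and $4C_1e^{-\kappa(T_0-1)}\le1/2$. We couple the continuations on $[s,s+T_0]$, and write $\mathfrak d^+,U^+$ for the final values. Any coupling has $\E U^+\le U/4+2K$, by \eqref{eq:moment}. There are three cases.

\emph{Case 1: $\mathfrak d<1$.} A maximal coupling fails with probability at most $\mathfrak d/4$. Hence $\E\mathfrak d^+\le e^{-\kappa T_0}\mathfrak d+\mathfrak d/4\le\mathfrak d/2$.

\emph{Case 2: $\mathfrak d=1$ and $U\le8K$.} Suppose first that $b=0$, and let $E$ be a Borel subset of the unit ball, with volume $|E|$. The process $\omega(0)+\sigma W$ stays in the ball of radius $\sqrt{8K}+2$ for one unit of time and ends in $E$ with probability at least $c_1|E|$, because the killed heat kernel is continuous and positive. Since $f$ is bounded on that ball, \eqref{eq:girsanov} gives $\PP_\omega(u_{s+1}\in E)\ge c_2|E|^2$. Therefore, for every Borel $E\subset\R^c$,
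\[
\PP_\omega(u_{s+1}\in E)+\PP_{\omega'}(u_{s+1}\notin E)\ge c_3>0 .
\]
That is, the laws at time $s+1$ are within $1-c_3$ in total variation. By the Markov property, so are the laws of the paths on $[s+1,s+T_0]$. Now apply the last inequality in \eqref{eq:girsanov} to an event and to its complement. This extends the conclusion to all $b\in\cB$, with some $p_1\in(0,1)$ in place of $c_3$. So the paths can be coupled to agree on $[s+1,s+T_0]$ with probability at least $p_1$, and then $\E\mathfrak d^+\le1-p_1/2$.

\emph{Case 3: $\mathfrak d=1$ and $U>8K$.} Any coupling has $\E U^+\le U/2$.

Following \cite{HMS}, put $\mathcal V=\sqrt{\mathfrak d(1+\delta U)}$ with $\delta=p_1/(4K)$. By the Cauchy--Schwarz Inequality, $(\E\mathcal V^+)^2\le\E\mathfrak d^+\,(1+\delta\E U^+)$. In the three cases this is at most $\mathcal V^2$ multiplied, respectively, by
\[
\frac34,\qquad 1-\frac{p_1^2}4,\qquad \frac{1+p_1}{1+2p_1}.
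\]
Thus $P^b_{s,s+T_0}$ contracts the seminorm $[g]=\sup|g(\omega)-g(\omega')|/\mathcal V$ by a fixed factor less than one. Also $[g]\le\|g\|_*$, since $e^{-\kappa\ell}\le\mathfrak d\le\mathcal V$. We iterate over blocks of length $T_0$, and use the first part of the lemma on the last, incomplete block.
\end{proof}

This proof only uses that $f$ is locally Lipschitz, bounded on balls and dissipative. It therefore applies to time-dependent drifts which have these properties uniformly.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\Psi^{T,z}$ denote the expectation in \eqref{eq:edgeforget}. We claim that, for some $\kappa>0$,
\[
|\Psi^{T,z}-\Psi^{T,z'}|\le C_ge^{-\kappa T}(1+|z|+|z'|).
\]
Under (b) this follows by driving two solutions with the same noise. Under (a) we apply Lemma \ref{lem:forget} to \eqref{eq:frozen}, with $b=0$, noise $\gamma$, and $G(p_s,\cdot)$ in place of $f$. Here we use that a function of the present state alone satisfies $\|\cdot\|_*\le3\|\cdot\|_\infty$.

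The Markov property and \eqref{eq:moment} now give $|\Psi^{T',0}-\Psi^{T,z}|\le C_ge^{-\kappa T}(1+|z|)$ for $T'\ge T$. This proves that the limit exists and satisfies \eqref{eq:edgeforget}. Since $\Psi^{T,0}$ depends on the two histories only through their positions and their values on $[-T,0]$, the bounds on $\|\cdot\|_*$ follow.

Next, solve \eqref{eq:frozen} from $Z_{-T}=0$ with the same noise and two inputs $p,p'$. Both solutions stay in the ball of radius $R$ with probability at least $1-CT/R^2$. On that event, Gronwall's Inequality bounds their distance by $C_{R,T}$ times the uniform distance between $p$ and $p'$ on $[-T,0]$. So $\Psi^{T,0}$ is uniformly continuous, and so is its uniform limit $\Psi_g$. The last assertion follows from the uniform continuity of $\Phi$ and the Skorokhod Representation Theorem.
\end{proof}

\subsection{The Response to a Change of Drift}

\begin{proof}[Proof of Lemma \ref{lem:response}]
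By \eqref{eq:moment}, every law driven by an element of $\cB$ has $\E|u_t|^2\le K$, and these laws are tight. For existence, start \eqref{eq:driven} from the zero history at time $-k$, with $x\sim\mu_\cE$, and take a limit point as $k\to\infty$. The martingale problem passes to the limit because each $b_t$ is bounded and continuous.

We prove \eqref{eq:response} for any laws $\mu,\mu'$ driven by $b,b'$. Uniqueness is then the case $b=b'$. We may take $t=0$. Put
\[
g_k=P^b_{-k,0}g,\qquad B_k^2=\int_{-k-1}^{-k}\|b'_s-b_s\|_\infty^2\,ds,
\]
and let $\bar g_k(x)$ be the value of $g_k$ at the zero history with position $x$. By Lemma \ref{lem:forget}, under any driven law,
\begin{equation}\label{eq:centred}
\|g_k(\xi_{-k})-\bar g_k(x)\|_{L^2}\le C\|g\|_*e^{-\lambda k}.
\end{equation}
We have $\mu_0(g)=\mu_{-k}(g_k)$, and $x$ has the same law under $\mu$ and $\mu'$. Hence $\mu'_{-k}(g_k)\to\mu_0(g)$.

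Let $\E_k$ refer to the law that follows $\mu'$ until time $-k-1$ and has drift $b$ afterwards. It is driven by an element of $\cB$. Let $\cZ_k$ be the Girsanov density that changes $b$ to $b'$ on $[-k-1,-k]$. Then
\begin{equation}\label{eq:telescope}
\mu'_0(g)-\mu_0(g)=\sum_{k\ge0}\big(\mu'_{-k}(g_k)-\mu'_{-k-1}(g_{k+1})\big)=\sum_{k\ge0}\E_k\big[(\cZ_k-1)\,g_k(\xi_{-k})\big].
\end{equation}
Since $B_k\le2M$, \eqref{eq:girsanov} gives $\|\cZ_k-1\|_{L^2}\le CB_k$. We bound the $k$th term in two ways. Since $\E_k[\cZ_k-1\mid x]=0$, we may subtract $\bar g_k(x)$ and use \eqref{eq:centred}. Alternatively, $g_k(\xi_{-k})$ is a conditional expectation of $g(\xi_0)$, so its $L^2$ norm is at most $|g|_2$. The term is therefore at most
\begin{equation}\label{eq:term}
CB_k\min\big\{\|g\|_*e^{-\lambda k},|g|_2\big\}\le CB_k\,e^{-2ak}\big(\|g\|_*|g|_2\big)^{1/2}.
\end{equation}
Finally, $(\sum_kB_ke^{-2ak})^2\le C\sum_kB_k^2e^{-3ak}$ by the Cauchy--Schwarz Inequality.
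\end{proof}

\subsection{Finitely Many Order Parameters}

For $\omega\in\cH$ and $s\le0$, define a function on $\cH$ by $\Phi_{\omega,s}(\xi_0)=\Phi(\omega,\xi_s)$. Then
\begin{equation}\label{eq:probe}
b^\nu_s(\omega)=\nu_0(\Phi_{\omega,s}),\qquad \|\Phi_{\omega,s}\|_*\le M_0e^{\kappa|s|}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:squeeze}]
We claim that for each $\epsilon>0$ there are $\tau\in(0,1]$ and finitely many pairs $(\omega_i,s_i)\in\cH\times[-1,0]$ such that the functions $\psi_i=\tau^{-1}\int_{s_i-\tau}^{s_i}\Phi_{\omega_i,s}\,ds$ satisfy
\begin{equation}\label{eq:net}
\min_i\ \|\Phi_{\omega,s}-\psi_i\|_*\,|\Phi_{\omega,s}-\psi_i|_2\le\epsilon\qquad\text{for all }\omega\in\cH,\ s\in[-1,0].
\end{equation}
The first factor is at most $2M_0e^{2\kappa}$. For the second, fix $\delta>0$, and take a compact set $\mathcal C\subset\cH$ with $Q[b]_0(\mathcal C)\ge1-\delta^2$ for all $b\in\cB$. The family $\{\Phi_{\omega,s}:\omega\in\cH,\ s\in[-1,0]\}$ is bounded and equicontinuous. By the Arzel\`a--Ascoli Theorem it has a finite $\delta$-net $\{\Phi_{\omega_i,s_i}\}$ for the uniform norm on $\mathcal C$. For small $\tau$, each $\psi_i$ is within $\delta$ of $\Phi_{\omega_i,s_i}$ on $\mathcal C$. The second factor is then at most $(2+2M_0)\delta$ for some $i$, which proves the claim.

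Choose $\epsilon$ so that $C\epsilon/a\le1/4$, where $C$ is the constant in \eqref{eq:response}. Let $\psi$ list the components of all the $\psi_i$. Then
\[
m_i(\nu)=\frac1\tau\int_{s_i-\tau}^{s_i}b^\nu_s(\omega_i)\,ds,\qquad \dot m_i(\nu)=\frac1\tau\big(b^\nu_{s_i}(\omega_i)-b^\nu_{s_i-\tau}(\omega_i)\big).
\]
These are bounded and $\rho$-Lipschitz by the definition of $\rho$.

Put $\mu=Q[b^\nu]$, $\mu'=Q[b^{\nu'}]$ and $\beta_s=\|b^\nu_s-b^{\nu'}_s\|_\infty$. We have
\begin{equation}\label{eq:split}
\rho(\nu,\nu')\le\max\Big\{e^{-a}\rho(S_{-1}\nu,S_{-1}\nu'),\ \sup_{s\in[-1,0]}\beta_s\Big\}.
\end{equation}
For $s\in[-1,0]$, the definition of the defect gives $\beta_s\le\|b^\mu_s-b^{\mu'}_s\|_\infty+e^a\bar\Delta$. Applying \eqref{eq:response} to $\Phi(\omega,\cdot)$, we obtain
\[
\beta_s^2\le C\Big(\bar\Delta^2+\rho(S_{-1}\nu,S_{-1}\nu')^2+\int_{-1}^s\beta_r^2\,dr\Big).
\]
Gronwall's Inequality and \eqref{eq:split} now yield \eqref{eq:forward}.

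Next apply \eqref{eq:response} at time $0$ to $\Phi_{\omega,s}-\psi_i$, with $i$ as in \eqref{eq:net}. The integral in \eqref{eq:response} is at most $\rho(\nu,\nu')^2/a$. Hence for $s\in[-1,0]$,
\[
\|b^\mu_s-b^{\mu'}_s\|_\infty\le|m(\mu)-m(\mu')|+\tfrac12\rho(\nu,\nu').
\]
Since $m$ is $\rho$-Lipschitz, it follows that $\beta_s\le|m(\nu)-m(\nu')|+C\bar\Delta+\frac12\rho(\nu,\nu')$. Substituting this into \eqref{eq:split} gives \eqref{eq:squeeze}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
We adapt the covering argument of \cite{EFNT} and the random projections of \cite{HK} so as to allow for a defect. Put $\cA_r=\{\Delta\le r/(4C_2)\}$, and let $N(r)$ be the least number of sets of diameter at most $r$ that cover $\cA_r$. Then $N(r)=1$ for $r\ge2M_0$.

By \eqref{eq:back}, $S_{-1}\cA_r\subset\cA_{e^ar}$. Let $E$ have diameter at most $e^ar$. By \eqref{eq:forward}, the set $m(S_1E\cap\cA_r)\subset\R^q$ has diameter at most $Cr$. It can be cut into $N_0$ pieces of diameter at most $r/4$, where $N_0\ge2$ does not depend on $r$. By \eqref{eq:squeeze}, the corresponding pieces of $S_1E\cap\cA_r$ have diameter at most $r$. Thus $N(r)\le N_0N(e^ar)$, and the first assertion holds with $d_0=a^{-1}\log N_0$.

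Now let the entries of all the $L_k$ be independent and uniform on $[-1,1]$. By \eqref{eq:back}, $Y$ is $\rho$-Lipschitz with a deterministic constant $C_Y$. Put $r_i=2^{-i}$ and $\epsilon_i=r_i^{1/\theta}$. Choose an $\epsilon_i$-net of $\cA_{\epsilon_i}$ with at most $C\epsilon_i^{-d_0}$ points.

Let $i$ be large, and let $\nu,\nu'$ be points of this net with $\rho(\nu,\nu')\ge r_i/2$. By \eqref{eq:determine}, there is a $k$ such that $e^{-ak}|m(S_{-k}\nu)-m(S_{-k}\nu')|\ge r_i/8$. Since $m$ is bounded, $k+1\le Ci$. Conditionally on the matrices other than $L_k$, the $D$ coordinates of $Y(\nu)-Y(\nu')$ are independent, with densities bounded by $Ci^2/r_i$. So the probability that some such pair has $|Y(\nu)-Y(\nu')|\le3C_Y\epsilon_i$ is at most
\[
C\,\epsilon_i^{-2d_0}\big(i^2\epsilon_i/r_i\big)^D=C\,i^{2D}\,r_i^{((1-\theta)D-2d_0)/\theta}.
\]
This is summable. By the Borel--Cantelli Lemma, we can fix the $L_k$ so that there is no such pair for any large $i$.

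By approximating with net points, we obtain an $i_0$ with the following property. If $i\ge i_0$ and $\rho(\nu,\nu')\ge r_i$, then either $\bar\Delta>\epsilon_i/(4C_2)$ or $|Y(\nu)-Y(\nu')|\ge C_Y\epsilon_i$. For a pair with $\rho(\nu,\nu')>0$, take the least such $i$. Then $\rho(\nu,\nu')\le Cr_i=C\epsilon_i^\theta$, and \eqref{eq:holder} follows.
\end{proof}

\subsection{Comparing the Network to the Limiting Equation}\label{sub:network}

By \eqref{eq:moment}, the second moments of $u^j_t$ and $z^{jk}_t$ are bounded uniformly in $n,j,k,t$. The laws of all time shifts of the $\xi^j$ form a tight family.

\begin{proof}[Proof of Lemma \ref{lem:network}]
\emph{Step 1: averaging the edges.} Let $(\tilde J,\tilde\cK)$ be either $(J_n,\cK)$ or $(1,1)$. We claim that
\begin{equation}\label{eq:average}
\limsup_{n\to\infty}\sup_{t\ge T}\E\,\frac1{n^2}\sum_j\Big|\sum_k\Big(\tilde J^{jk}g(p^{jk}_t,z^{jk}_t)-\tilde\cK(x^j_n,x^k_n)\Psi_g(\xi^j_t,\xi^k_t)\Big)\Big|\le C_ge^{-\kappa T}.
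\end{equation}
Fix $j$. Its synaptic input in \eqref{eq:node} is uniformly bounded. Girsanov's Theorem gives an equivalent measure $\tilde\PP$ under which this input is removed on $[t-T,t]$, and $\tilde\E(d\PP/d\tilde\PP)^2\le e^{CT}$.

Under $\tilde\PP$ the edges into $j$ influence no other variable. The neurons and the remaining edges solve a closed SDE on $[t-T,t]$ that does not involve $(W^{jk})_k$. We condition on $\mathcal F_{t-T}$ and on the noises of this closed SDE. The edges $(z^{jk})_k$ then become independent solutions of \eqref{eq:frozen}. The conditional variance of $n^{-1}\sum_k\tilde J^{jk}g(p^{jk}_t,z^{jk}_t)$ is thus at most
\[
C_gn^{-2}\sum_k|\tilde J^{jk}|^2=o(1),
\]
uniformly in $j$ and $t$. By the Cauchy--Schwarz Inequality, its deviation from the conditional mean also tends to zero in $L^1(\PP)$. By \eqref{eq:edgeforget}, the conditional mean of $g(p^{jk}_t,z^{jk}_t)$ is within $C_ge^{-\kappa T}(1+|z^{jk}_{t-T}|)$ of $\Psi_g(\xi^j_t,\xi^k_t)$. This bound holds almost surely under both measures, so we may take its expectation under $\PP$.

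It remains to replace $\tilde J$ by $\tilde\cK$. Take a compact set that contains each $\xi^j_t$ with probability at least $1-\epsilon$. Cut it into $N$ cells such that $\Psi_g$ oscillates by at most $\epsilon$ on each product of two cells. We replace $\Psi_g$ by the corresponding step function, taken to be zero outside these products. By the bounds on the row and column sums, this costs at most $C_g\epsilon$ in expectation. For the step function, the error is at most $C_gN^2$ times the supremum in \eqref{eq:cut}. This proves \eqref{eq:average}.

\emph{Step 2: limit points.} Let $t_n\ge T$, and shift time so that $t_n$ becomes $0$. Write $\hat\nu^n=S_{t_n}\hat\mu^n$. Let $e^j_s$ be the synaptic input to neuron $j$ minus $b^{\hat\nu^n}_s(\xi^j_s)$. It is adapted and uniformly bounded. For $s\in[-T/2,0]$, put
\[
\Theta^j_s=\int_{-T/2}^se^j_r\,dr,\qquad B^j_s=W^j_s-W^j_{-T/2}.
\]
The empirical measures of the triples $(\xi^j,\Theta^j,B^j)$ have tight means, and hence tight laws. Let $\Pi$ be a subsequential limit in law, with first marginal $\nu$. Almost surely, the following hold under $\Pi$.
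\begin{itemize}
\item The position has law $\mu_\cE$, and $du=(f+b^\nu_s(\xi_s))ds+d\Theta+\sigma dB$ on $[-T/2,0]$. Indeed, the mean of $1\wedge\sup|\text{residual}|$ for the integrated equation is a continuous function of $\Pi$, and it vanishes at the empirical measures.
\item $B$ is a Brownian Motion for the joint filtration. To see this, multiply a bounded continuous function of the past at time $s$ by a bounded continuous centred function of $B_{s'}-B_s$. The empirical average of this product has mean zero and variance $O(1/n)$. Countably many such tests suffice.
\item $\Theta_s=\int_{-T/2}^se_r\,dr$ for an adapted process with $|e|\le C$, because the $\Theta^j$ are uniformly Lipschitz.
\end{itemize}
By lower semicontinuity, and by \eqref{eq:average} with $g=F$,
\[
\E\,\E^\Pi|u_{-T/2}|\le C,\qquad \E\,\E^\Pi\int_{-T/2}^0|e_r|\,dr\le CTe^{-\kappa T/2}.
\]
We remove $e$ by Girsanov's Theorem. By Pinsker's Inequality, this changes $\nu_0$ by at most $C(\E^\Pi\int|e|)^{1/2}$ in total variation. The resulting law is $\nu_{-T/2}P^{b^\nu}_{-T/2,0}$, which we compare to $Q[b^\nu]_0$ using Lemma \ref{lem:forget}. We find that, for all $\chi$ with $\|\chi\|_*<\infty$,
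\begin{equation}\label{eq:limitpoint}
|\nu_0(\chi)-Q[b^\nu]_0(\chi)|\le X\|\chi\|_*,\qquad \E X\le Ce^{-\alpha_1T},
\end{equation}
where $\alpha_1>0$ is a constant and $X=C(\E^\Pi\int|e|)^{1/2}+Ce^{-\lambda T/2}(1+\E^\Pi|u_{-T/2}|)$.

\emph{Step 3: conclusion.} By \eqref{eq:probe} and \eqref{eq:limitpoint},
\[
\Delta(\nu)\le M_0\sup_{s\le0}e^{as}\min\{2,Xe^{-\kappa s}\}\le CX^{a/\kappa},\qquad
\Big|\iint\Psi_g\,d\nu_0\,d\nu_0-\Gamma_g(\nu)\Big|\le C_gX .
\]
Both left-hand sides are bounded continuous functions of $\nu$, so their expectations at $\hat\nu^n$ converge along the subsequence. The difference between $\hat\Gamma^n_{t_n}(g)$ and $\iint\Psi_g\,d\hat\nu^n_0\,d\hat\nu^n_0$ is controlled by \eqref{eq:average} with $\tilde J=1$. The times $t_n\ge T$ and the subsequence were arbitrary, so the lemma holds with $\alpha_0=\min\{\kappa,a\alpha_1/\kappa\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attractor}(ii)]
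Let $t_n\to\infty$, and let $\nu$ be a subsequential limit in law of $S_{t_n}\hat\mu^n$. We can apply \eqref{eq:limitpoint} with the times $t_n+i$, for every integer $i$ and every $T$. Hence $\nu=Q[b^\nu]$ almost surely, which proves the first assertion.

For the converse, fix $\mu\in\cA$. We prepare the network during $[-n,0]$ as follows. The neurons start from the zero history and solve \eqref{eq:driven} with $b=b^\mu$, independently of each other and of the edge noises. The edges start from zero and solve \eqref{eq:edge}. The state at time $0$ satisfies Hypothesis \ref{hyp:init}, with a bound that does not depend on $\mu$. From then on we run the true network.

For the paths that include this preparation, Step 1 applies at every $t\ge0$ and with every $T$, because before time $0$ the neurons do not depend on the edge noises. Step 2 then shows that any limit point $\nu$ of their empirical measure equals $Q[\tilde b]$, where $\tilde b_t=b^\mu_t$ for $t\le0$ and $\tilde b_t=b^\nu_t$ for $t>0$. By \eqref{eq:response}, $\nu_0=\mu_0$. Hence $\tilde b=b^\nu$, so that $\nu\in\cA$. Also $\rho(\nu,\mu)=0$, and therefore $\nu=\mu$.

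Finally, apply this construction to $S_{-i}\mu$, and let $i=t_n\to\infty$ sufficiently slowly. Then $S_{t_n}\hat\mu^n\to\mu$ in probability. Replacing the prepared past by a constant one only alters the shifted paths before time $-t_n$, so it does not affect the limit.
\end{proof}

\subsection{Stationary States and their Stability}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
\emph{Step 1: existence.} If $b\in\cB$ does not depend on time, then $Q[b]$ is stationary, by uniqueness. The map $b\mapsto b^{Q[b]}_0$ sends the closed convex set of such drifts into itself. It is continuous in the supremum norm by \eqref{eq:response}. Its range is relatively compact, by tightness and Lemma \ref{lem:kernel}. Schauder's Theorem gives a fixed point.

\emph{Step 2: linearization.} Fix a stationary $\mu^*\in\cA$, with drift $b^*$. For a time-dependent perturbation $h$ that is bounded on $(-\infty,t]\times\cH$, define
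\[
\mathcal L_t[h](g)=\lim_{T\to\infty}\E^{\mu^*}\Big[g(\xi_t)\int_{-T}^t\sigma^{-1}h_s(\xi_s)\cdot dW_s\Big],\qquad (\cR h)_t(\omega)=\mathcal L_t[h](\Phi(\omega,\cdot)).
\]
Take $t=0$, and let $I_k$ be the stochastic integral over $[-k-1,-k]$. The proof of \eqref{eq:term} applies with $I_k$ in place of $\cZ_k-1$. So the limit exists, and $|\mathcal L_t[h](g)|^2$ obeys the bound \eqref{eq:response} with $h$ in place of $b'-b$.

The operator $\cR$ commutes with time shifts, and $(\cR h)_s(\omega)=\mathcal L_0[h](\Phi_{\omega,s})$ for $s\le0$. The map $(\omega,s)\mapsto\Phi_{\omega,s}$ is continuous for $|\cdot|_2$, so $\cR h$ is continuous. Equation \eqref{eq:char} says that $(t,\omega)\mapsto e^{\zeta t}h(\omega)$ is a fixed point of $\cR$.

Suppose that $b^*+h\in\cB$. Put $\mu=Q[b^*+h]$ and $\bar\beta_t=\sup_{s\le t}\|h_s\|_\infty$. We claim that
\begin{equation}\label{eq:remainder}
\|b^\mu_t-b^*-(\cR h)_t\|_\infty\le C\bar\beta_t^{5/4}.
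\end{equation}
Take $t=0$ and $g=\Phi(\omega,\cdot)$, and use \eqref{eq:telescope} for $\mu_0(g)-\mu^*_0(g)$. Its $k$th term is $\mu_{-k-1}(\chi_k)$, where
\[
\chi_k=\big(P^{b^*+h}_{-k-1,-k}-P^{b^*}_{-k-1,-k}\big)g_k .
\]
Lemma \ref{lem:forget} gives $\|\chi_k\|_*\le C$, and \eqref{eq:girsanov} gives $\|\chi_k\|_\infty\le C\bar\beta_0$. By \eqref{eq:response}, this term is within $C\bar\beta_0^{3/2}$ of
\[
\mu^*_{-k-1}(\chi_k)=\E^{\mu^*}\big[(\cZ_k-1)g_k(\xi_{-k})\big].
\]
The Ito isometry gives $\|\cZ_k-1-I_k\|_{L^2}\le C\bar\beta_0^2$. So the $k$th term differs from $\E^{\mu^*}[I_k\,g(\xi_0)]$ by at most $C\bar\beta_0^{3/2}$. By \eqref{eq:term}, both are also at most $C\bar\beta_0e^{-\lambda k}$. Taking the geometric mean of these two bounds and summing over $k$ proves \eqref{eq:remainder}.

\emph{Step 3: inverting the linear part.} Let $\mathcal Y$ be the Banach space of bounded measurable functions $(-1,0]\times\cH\to\mathbb C^c$ that are continuous in $\omega$. For $h\in\mathcal Y$, let $h^{[i]}$ be its translate to $(-i-1,-i]$, extended by zero. Let $R_ih$ be the restriction of $\cR h^{[i]}$ to $(-1,0]$. Step 2 gives $\|R_i\|\le Ce^{-ai}$. By \eqref{eq:net}, for each $\epsilon>0$ there are finitely many $\psi_j$ such that
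\[
\|R_ih\|\le\max_j\big|\mathcal L_0[h^{[i]}](\psi_j)\big|+C\sqrt\epsilon\,\|h\| .
\]
So each $R_i$ is compact. Thus $\hat R(w)=\sum_{i\ge0}w^iR_i$ is an analytic family of compact operators on $|w|<e^a$.

The operator $I-\hat R(0)$ is injective by Gronwall's Inequality, and hence invertible. By the Analytic Fredholm Theorem, $I-\hat R(w)$ is invertible for all but finitely many $w$ in the closed unit disc. For $0<|w|\le1$, its kernel is the finite-dimensional space of solutions of $h=\cR h$ on $\R$ that satisfy $h_{t-1}=wh_t$. Time shifts act continuously on this space. If it is nonzero, they have a common eigenvector $e^{\zeta t}h_0$, and then $\zeta$ is a characteristic root with $e^{-\zeta}=w$. Conversely, distinct roots with $e^{-\zeta}=w$ give linearly independent elements of the kernel. Hence there are finitely many roots.

Suppose that $\eta\ge0$ and that no root has $\re\zeta\ge\eta$. Then $(I-\hat R(w))^{-1}=\sum_kw^kA_k$ is analytic near $\{|w|\le e^{-\eta}\}$, so $\sum_k\|A_k\|e^{-\eta k}<\infty$. Let $v$ satisfy $\|v_s\|_\infty=O(e^{\eta s})$ on $(-\infty,t]$. Apply $A_k$ to the restriction of $v-\cR v$ to $(t-k-1,t-k]$, and sum over $k$. This recovers $v$ on $(t-1,t]$, and therefore
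\begin{equation}\label{eq:inverse}
\|v_t\|_\infty\le C\sup_{s\le t}e^{\eta(t-s)}\|(v-\cR v)_s\|_\infty .
\end{equation}

\emph{Step 4: stability.} Suppose that there are no roots. For $\mu\in\cA$ and $h=b^\mu-b^*$, the estimates \eqref{eq:remainder} and \eqref{eq:inverse} with $\eta=0$ give $\bar\beta_0\le C\bar\beta_0^{5/4}$. Note that $\bar\beta_0=\sup_{t\le0}\rho(S_t\mu,\mu^*)$. So there is a $\delta>0$ such that $\mu^*$ is the only point of $\cA$ whose backward orbit stays within $\delta$ of $\mu^*$.

If $\mu^*$ were not Lyapunov stable, there would be $\delta'\in(0,\delta]$ and $\mu^i\to\mu^*$ whose orbits first reach distance $\delta'$ at times $t_i$. By \eqref{eq:flow}, $t_i\to\infty$. A limit point of $S_{t_i}\mu^i$ would then contradict the choice of $\delta$. So $\mu^*$ is stable. For the same reason, a forward orbit that stays within $\delta$ of $\mu^*$ has no limit point other than $\mu^*$.

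\emph{Step 5: instability.} We follow a growing mode, in the manner of Guo and Strauss \cite{GS}. Let $\zeta$ be a root with the largest real part $\eta>0$. Scale its eigenfunction $h^0$ so that $\|h^0\|_\infty=1$ and $\|\re h^0\|_\infty\ge1/2$. The stochastic integral in \eqref{eq:char} converges in $L^2$, so $\|h^0\|_*<\infty$. For small $\delta>0$ put $k_t=\delta\re(e^{\zeta t}h^0)$. Then $\|b^*+k_t\|_*\le M$ for $t\le0$.

For $T>0$, let $\mu^T=Q[b^*+h]$, where $h_t=k_t$ for $t\le-T$ and $h_t=b^{\mu^T}_t-b^*$ for $t>-T$. Such an $h$ exists, by Picard iteration using \eqref{eq:response}. The difference $v=h-k$ vanishes up to time $-T$. After that time $v-\cR v=h-\cR h$, which is bounded by \eqref{eq:remainder}. Put $\Lambda(t)=\sup_{s\le t}e^{-\eta s}\|h_s\|_\infty$. Applying \eqref{eq:inverse} with exponent $5\eta/4$, we obtain for $t\le0$
\[
\|v_t\|_\infty\le Ce^{5\eta t/4}\Lambda(t)^{5/4},\qquad\text{and so}\qquad \Lambda(t)\le\delta+C\Lambda(t)^{5/4}.
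\]
The function $\Lambda$ is continuous on $(-T,0]$, and its right limit at $-T$ is at most $C\delta$ by \eqref{eq:response}. For $\delta$ small enough, independently of $T$, it follows that $\Lambda(0)\le2\delta$. Hence $\|h_0\|_\infty\ge\delta/2-C\delta^{5/4}\ge\delta/4$.

Let $\mu$ be a limit point of $\mu^T$ as $T\to\infty$. Lemmas \ref{lem:kernel} and \ref{lem:response} show that $\mu\in\cA$, that $\rho(\mu,\mu^*)\ge\delta/4$, and that $\rho(S_t\mu,\mu^*)\le2\delta e^{\eta t}$ for all $t\le0$.
\end{proof}

\end{document}
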